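\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
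\newcommand{\bfy}{\mathbf{y}}
\newcommand{\mgp}{m_{\mathrm{gp}}}
\newcommand{\mall}{m_{\mathrm{all}}}

\title{Optimal switching complexity of classification with neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many control switches a ReLU neural ODE with one neuron needs to classify two finite sets in $\R^d$, the smaller of which has $m$ points. \'Alvarez-L\'opez, Orive-Illera and Zuazua showed that $4\lceil m/d\rceil-1$ switches suffice for data in general position, and asked whether this is sharp. We lower the bound to $2\lceil m/d\rceil$ for all $m$ and $d\ge2$, and determine the worst-case complexity up to a factor $1+o(1)$ as $d\to\infty$, with and without general position. In general position it is asymptotic to $m/d$ for $d\ll m\ll d^2$ and to $m/(2d)$ for $m\gg d^2$, with an explicit transition in between. For arbitrary data it is asymptotic to $\sqrt{2m}$ for $1\ll m\le 2d^2$ and to $m/(2d)+d$ for larger $m$. Random data are much easier. With high probability, every labeling of $N\ge d\log^2d$ uniform points in the cube can be realized with $O(\sqrt{N/d})$ switches, and this order is optimal.
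\end{abstract}

\section{Introduction}

A basic measure of the expressive power of a model in supervised learning is the size it must have to fit a finite labeled sample without error. For deep residual networks this becomes a question of control theory once the layer index is treated as a continuous time variable \cite{E,Chen}. The network turns into a neural ordinary differential equation (neural ODE), its weights turn into controls, and one control has to steer all the samples at once.

We work with the narrowest such model,
\begin{equation}\label{eq:node}
\dot\bfx(t)=\bfw(t)\,\sigma\big(\bfa(t)\cdot\bfx(t)+b(t)\big),\qquad t\in(0,T),
\end{equation}
where $\bfx(t)\in\R^d$, $d\geq2$, and $\sigma(z)=z_+=\max\{z,0\}$. The control $\theta=(\bfw,\bfa,b)$ is piecewise constant with values in $\mathbb S^{d-1}\times\R^d\times\R$. Its discontinuities are called \emph{switches}, and their number plays the role of depth. We write $\Phi_T(\cdot\,;\theta)$ for the flow map at time $T$. Our aim is to find the least number of switches that binary classification requires, including the leading constant.

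\subsection*{Notation}
\begin{itemize}
\item Vectors are bold, $x^{(i)}$ is the $i$-th coordinate of $\bfx$, and $\bfe_1,\dots,\bfe_d$ is the canonical basis.
\item $\mathbf 1$ is a vector of ones, $\chi_E$ is the indicator of $E$, and $\sigma$ acts on vectors coordinatewise.
\item $f\sim g$ means $f/g\to1$, and $f\ll g$ means $f/g\to0$.
\end{itemize}

\section{Problem formulation and main results}

A \emph{dataset} is a pair $(\cR,\cB)$ of disjoint nonempty finite subsets of $\R^d$, the red and the blue points. We put
\[
\cX=\cR\cup\cB,\qquad N=|\cX|,\qquad m=\min\{|\cR|,|\cB|\}.
\]
Fix an index $i$, and let the targets $\tau_\cR,\tau_\cB$ be the half-spaces $\{x^{(i)}>1\}$ and $\{x^{(i)}\le1\}$, in either order. All results hold for every such choice. A control \emph{classifies} the dataset if
\[
\Phi_T(\cR;\theta)\subset\tau_\cR\qquad\text{and}\qquad\Phi_T(\cB;\theta)\subset\tau_\cB .
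\]
Let $L(\cR,\cB)$ be the least number of switches of such a control, over all $T>0$.

\begin{definition}
A dataset is in \emph{general position} if every subset of $\cX$ with at most $d+1$ points is affinely independent.
\end{definition}

The main theorem of \'Alvarez-L\'opez, Orive-Illera and Zuazua \cite[Theorem 2.4]{AOZ} gives
\begin{equation}\label{eq:old}
L(\cR,\cB)\le4\lceil m/d\rceil-1\qquad\text{for datasets in general position.}
\end{equation}
They leave the sharpness of \eqref{eq:old} open. Their work is organized around two questions, which we also take up.

\begin{question}\label{q1}
How large can $L(\cR,\cB)$ be for classes of given size?
\end{question}
\begin{question}\label{q2}
How large is $L(\cR,\cB)$ when the points are random?
\end{question}

Our first result has the same hypotheses as \eqref{eq:old} and a strictly smaller bound for every $m$ and $d$.

\begin{theorem}\label{thm1}
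Let $d\ge2$, let $(\cR,\cB)$ be in general position, and set $k=\lceil m/d\rceil$. Then
\[
L(\cR,\cB)\le k+\min_{1\le r\le d-1}\left(r+\left\lceil\frac{k-1}{r}\right\rceil\right)\le2\left\lceil\frac md\right\rceil .
\]
\end{theorem}

The second result needs no assumption on the position of the points. For large $m$ it gains a further factor that approaches $2$ as $d$ grows.

\begin{theorem}\label{thm2}
Let $d\geq2$. Every dataset in $\R^d$ satisfies
\[
L(\cR,\cB)\le\min_{1\le r\le d-1}\left(\left\lceil\frac{m}{2r-1}\right\rceil+4r-3\right).
\]
\end{theorem}

To state the optimal result, let $\mall(L,d)$ be the largest integer $\mu\geq0$ such that every dataset in $\R^d$ with $m\le\mu$ can be classified with at most $L$ switches. Define $\mgp(L,d)$ in the same way for datasets in general position. In these terms, \eqref{eq:old} says that $\mgp(L,d)\ge d\lfloor(L+1)/4\rfloor$. Our main theorem answers Question~\ref{q1} asymptotically.

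\begin{theorem}\label{thm3}
For all $d\ge2$ and $L\ge0$,
\begin{equation}\label{eq:explicit}
(2d-3)(L-4d+7)\le\mall(L,d)\le\mgp(L,d)\le2d(L+1).
\end{equation}
Moreover, as $\min\{L,d\}\to\infty$, with no restriction on the ratio $L/d$,
\begin{align}
\mgp(L,d)&\sim Ld+\tfrac12L^2-\tfrac12(L-d)_+^2,\label{eq:gp}\\
\mall(L,d)&\sim\tfrac12L^2-\tfrac12(L-2d)_+^2.\label{eq:all}
\end{align}
The upper bounds remain true if only datasets with $|\cR|=|\cB|$ have to be classified.
\end{theorem}

\begin{remark}
The right-hand sides of \eqref{eq:gp} and \eqref{eq:all} are convex and increasing in $L$ and vanish at $0$, so the asymptotics can be inverted. As $d\to\infty$, the largest value of $L(\cR,\cB)$ is asymptotic to
\[
\begin{cases}\sqrt{d^2+2m}-d,& d\ll m\le\frac32d^2,\\[1mm] \dfrac m{2d}+\dfrac d4,& m\ge\frac32d^2,\end{cases}
\qquad\qquad
\begin{cases}\sqrt{2m},&1\ll m\le2d^2,\\[1mm] \dfrac m{2d}+d,&m\ge2d^2,\end{cases}
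\]
for datasets in general position (left) and for arbitrary datasets (right). Thus the constant $4$ in \eqref{eq:old} should be $1$ when $d\ll m\ll d^2$ and $1/2$ when $m\gg d^2$. In the latter range, general position does not affect the leading term.
\end{remark}

For Question~\ref{q2}, we show that the typical complexity is the square root of the worst-case one.

\begin{theorem}\label{thm4}
Let $d\geq2$ and $\kappa\ge1$, and let $\bfx_1,\dots,\bfx_N$ be independent random points of $[0,1]^d$ whose densities are bounded by $\kappa^d$.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-\sqrt{Nd}}$, every partition $(\cR,\cB)$ of the points satisfies
\[
L(\cR,\cB)\le20\sqrt{N/d}+\log_2(\kappa^2d)+4 .
\]
\item[(ii)] Suppose that the points are identically distributed, $N$ is even, and the red points are $\bfx_1,\dots,\bfx_{N/2}$. Then $L(\cR,\cB)>\frac1{12}\sqrt{N/d}-1$ with probability at least $1-2^{-N/4}$.
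\end{enumerate}
\end{theorem}

The two bounds have the same order when $N\ge d\log^2(\kappa^2d)$.

\subsection*{Roadmap}
Section~\ref{sec:programs} reduces the design of controls to computations with $d$ real registers. Section~\ref{sec:gp} proves Theorem~\ref{thm1}. Section~\ref{sec:shared} proves Theorem~\ref{thm2} and gives a construction for the range $L=O(d)$. Section~\ref{sec:sharp} establishes the lower bounds on the number of switches and completes the proof of Theorem~\ref{thm3}. Section~\ref{sec:random} proves Theorem~\ref{thm4}.

\subsection*{Related work}
One line of work counts switches in neural ODEs. Ruiz-Balet and Zuazua \cite{RZ} classify $N$ points with $O(N)$ switches, and \cite{AHZ} interpolates them with $2\lceil N/p\rceil-1$ switches at width $p$. In \cite{ALZ}, switches are traded for width $2N$ and biases that are affine in time. As far as we know, \eqref{eq:old} is the best earlier bound for \eqref{eq:node}. For random data, \cite{AOZ} studies the law of the number of switches of a particular strategy, in which $\bfa$ is a fixed coordinate vector.

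A second line concerns memorization by discrete networks. The idea of enclosing $d$ points between two close parallel hyperplanes goes back to Baum \cite{Baum}. ReLU versions with about $4N/d$ neurons appear in \cite{YSJ,BELM}, and our gate \eqref{eq:gate} is the difference of two neurons used in \cite{BELM}. Two hidden layers fit a number of points proportional to the product of their widths \cite{Huang,YSJ}. Lemma~\ref{lem:zigzag} is a variant of the zigzag constructions of \cite{YSJ,DDFHP}. The language of registers is borrowed from \cite{KL}, and writing into occupied registers is reminiscent of catalytic computation \cite{Cat}.

On the side of lower bounds, Sontag \cite{Sontag} showed that shattering all $N$-point sets in general position takes $(N-1)/2$ parameters, and Siegel \cite{Siegel} gave a quantitative version. Lemma~\ref{lem:sontag} is a form of this principle. A parameter count leading to $\sqrt{2N}$ neurons for interpolation by feedforward networks appears in \cite{Madden}. Our contribution in Theorem~\ref{thm3} is to count the parameters that affect the labels produced by \eqref{eq:node}, and to construct controls that use asymptotically all of them.

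Finally, for polynomially separated points in fixed dimension, feedforward networks of constant width and depth $O(\sqrt{N\log N})$ suffice \cite{VYS,YY}. For random points, Theorem~\ref{thm4} has no logarithmic factor and gains a factor $\sqrt d$. Its proof combines folding maps \cite{Tel} with the Fourier-analytic approach to Kronecker's theorem \cite{BJ}.

\section{Classification via programs}\label{sec:programs}

We call \emph{layer} a map of $\R^d$ of the form
\[
S(\bfx)=\bfx+\bfv\,\sigma(\bfa\cdot\bfx+b),\qquad 1+\bfa\cdot\bfv>0 .
\]
Layers are exactly the flow maps of \eqref{eq:node} with constant control. Indeed, $u=\bfa\cdot\bfx+b$ solves $\dot u=(\bfa\cdot\bfw)\sigma(u)$. The flow at time $T$ therefore has the above form, with $\bfv=\bfw\int_0^Te^{t\bfa\cdot\bfw}dt$ and $1+\bfa\cdot\bfv=e^{T\bfa\cdot\bfw}$. Conversely, a layer with $\bfv\ne0$ is obtained from $\bfw=\bfv/|\bfv|$ and $T=\log(1+\bfa\cdot\bfv)/(\bfa\cdot\bfw)$, or $T=|\bfv|$ if $\bfa\cdot\bfv=0$. The identity is obtained from $\bfa=0$, $b=0$.

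\begin{definition}
A \emph{program of cost $n$} is a function $\ell\circ S_n\circ A_n\circ\dots\circ S_1\circ A_1$, where the $S_j$ are layers, the $A_j:\R^d\to\R^d$ are arbitrary affine maps, and $\ell:\R^d\to\R$ is affine. A function \emph{detects} $\cR$ if it vanishes on $\cR$ and nowhere on $\cB$.
\end{definition}

We describe programs by treating the $d$ coordinates as \emph{registers}. Affine operations, including copying and erasing, are free. Adding multiples of $\sigma(f)$ to some registers costs $1$ if $f$ is an affine function of the other registers, since then $\bfa\cdot\bfv=0$. Given a spare register, each of
\[
\sigma(y),\qquad |y|=2\sigma(y)-y,\qquad\min\{y,y'\}=y-\sigma(y-y')
\]
thus costs $1$. Only the values taken on $\cX$ matter. If $\xi$ and $f$ are functions on $\cX$ and $\tau\notin\xi(\cX)$, then for all large $M$
\begin{equation}\label{eq:gate}
\sigma\big(M(\xi-\tau)+f\big)-M\sigma(\xi-\tau)=\chi_{\{\xi>\tau\}}\,f\qquad\text{on }\cX .
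\end{equation}

The next lemma shows that the affine operations cost no switches.

\begin{lemma}\label{lem:sim}
If a program of cost $n$ is positive on one class and negative on the other, then $L(\cR,\cB)\le n+1$. If programs of cost $n$ converge on $\cX$ to a function that detects $\cR$, then $L(\cR,\cB)\le n+2$.
\end{lemma}

\begin{proof}
Since $\cX$ is finite, we may perturb the $A_j$ to be invertible without changing the signs. Put $B_j=A_j\circ\dots\circ A_1$ and $\tilde S_j=B_j^{-1}\circ S_j\circ B_j$. Conjugation by an invertible affine map preserves the form of a layer and the number $\bfa\cdot\bfv$, so $\tilde S_j$ is a layer. The program equals $\tilde\ell\circ\tilde S_n\circ\dots\circ\tilde S_1$ with $\tilde\ell=\ell\circ B_n$.

Change the sign of $\tilde\ell$ if necessary, so that the program is positive on the class with target $\{x^{(i)}>1\}$. Perturb $\tilde\ell$ so that its gradient is not parallel to $\bfe_i$. Then there is $\bfv\perp\nabla\tilde\ell$ with $v^{(i)}>0$. The two layers $\bfx+M\bfv\sigma(\tilde\ell(\bfx))$ and $\bfx-M\bfv\sigma(-\tilde\ell(\bfx))$ compose to $\bfx+M\tilde\ell(\bfx)\bfv$. For large $M$, applying them after $\tilde S_n$ sends every point to its target. We have used $n+2$ layers, hence at most $n+1$ switches.

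For the second claim, let $2\delta>0$ be the least absolute value of the limit on $\cB$. Apply the first claim to $\delta-|z|$, where $z$ is a program close to the limit.
\end{proof}

The lemma is symmetric in the two classes. In Sections~\ref{sec:gp} and~\ref{sec:shared} we therefore assume $|\cR|=m$. There, $\xi$ denotes a linear functional that is injective on $\cX$. We use the same letter for a real variable.

\begin{lemma}\label{lem:zigzag}
Let $r,q\geq1$. Let the knots $c_1<\dots<c_{r-1}$ cut $\R$ into open intervals $I_1,\dots,I_r$, numbered from left to right, and let
\[
\cS=\operatorname{span}\{1,\ \xi,\ \sigma(\xi-c_1),\dots,\sigma(\xi-c_{r-1})\}
\]
be the space of continuous functions that are affine on each $I_g$. Orient $I_g$ to the right for odd $g$ and to the left for even $g$. Let $\tau_{g,1},\dots,\tau_{g,q}$ be distinct points of $I_g$, listed in this orientation. Then there are $h_1,\dots,h_q\in\cS$ and numbers $\gamma_{g,j}>0$ with
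\[
h_j(\xi)=(-1)^{g-1}\gamma_{g,j}(\xi-\tau_{g,j})\qquad\text{on }I_g .
\]
For any such functions:
\begin{enumerate}
\item[(i)] $\sum_j\sigma(h_j)-\sum_{g,j}\gamma_{g,j}\,\sigma(\xi-\tau_{g,j})\in\cS$;
\item[(ii)] the zeros of $Z=h_1+\sum_{j=1}^{q-1}(-1)^j\sigma(h_j+h_{j+1})$ are exactly the points $\tau_{g,j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Continuity of $h_j$ at $c_g$ means $\gamma_{g,j}(c_g-\tau_{g,j})=\gamma_{g+1,j}(\tau_{g+1,j}-c_g)$. This determines positive numbers $\gamma_{g,j}$ from any $\gamma_{1,j}>0$. Since $\sigma(-u)=\sigma(u)-u$, the continuous function in (i) is affine on each $I_g$.

Along the orientation of $I_g$, each $h_j$ increases. Hence $h_j+h_{j+1}$ passes from negative to positive at a single point $\zeta_{g,j}$, which lies strictly between $\tau_{g,j}$ and $\tau_{g,j+1}$. These points cut $\overline{I_g}$ into $q$ pieces, and the $j$-th piece contains $\tau_{g,j}$. On that piece the sum defining $Z$ telescopes to $(-1)^{j-1}h_j$. This proves (ii).
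\end{proof}

\begin{corollary}\label{cor:kinks}
Suppose that one register holds $\xi$ and that $r-1$ registers are spare. Given at most $rq$ distinct numbers $\tau_j$, there are $\gamma_j>0$ such that any multiple of $G=\sum_j\gamma_j\sigma(\xi-\tau_j)$ can be added to a further register, correctly on $\cX$, at cost $r-1+q$.
\end{corollary}

\begin{proof}
Complete the $\tau_j$ to $rq$ distinct numbers by adding numbers larger than $\max\xi(\cX)$. Their terms vanish on $\cX$. Choose knots that leave $q$ of the numbers in each interval. After storing the $r-1$ functions $\sigma(\xi-c_g)$, every element of $\cS$ is an affine function of the registers. Now apply Lemma~\ref{lem:zigzag}(i).
\end{proof}

\section{Classification by clusters in general position}\label{sec:gp}

As in \cite{Baum,AOZ}, we pass a hyperplane through each cluster of $d$ red points. We take the clusters to be consecutive in the order given by $\xi$, so that one gate \eqref{eq:gate} leads from each hyperplane to the next. The second terms of these gates depend only on $\xi$, and Corollary~\ref{cor:kinks} computes all of them together.

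\begin{proof}[Proof of Theorem~\ref{thm1}]
Choose $\tau_1<\dots<\tau_{k-1}$ outside $\xi(\cX)$ so that each of the $k$ slabs cut out by the hyperplanes $\{\xi=\tau_j\}$ contains between $1$ and $d$ red points. By general position, no blue point lies in the affine hull of the red points of the $j$-th slab. Hence some affine function $f_j$ vanishes at these red points and nowhere on $\cB$. In particular $\nabla f_j\neq0$. If $k=1$, Lemma~\ref{lem:sim} applied to $f_1$ gives $L(\cR,\cB)\le2$, as claimed. So let $k\ge2$.

Perturb $\xi$, keeping every point in its slab, so that $\nabla\xi$ is parallel to no $\nabla f_j$. Then some $\bfu\in\ker\xi$ satisfies $\nabla f_j\cdot\bfu\ne0$ for all $j$. Rescale the $f_j$ so that $\nabla f_j\cdot\bfu=1$.

Load $d-1$ registers with independent linear functionals that vanish at $\bfu$, one of them being $\xi$. Load the last register with $z=f_1$. The differences $f_{j+1}-f_j$ are constant along $\bfu$, so they are affine functions of the first $d-1$ registers.

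Fix $1\le r\le d-1$, put $q=\lceil(k-1)/r\rceil$, and take $\gamma_j$ and $G$ from Corollary~\ref{cor:kinks}. At cost $k-1$, add to $z$ the functions
\[
\sigma\big(M\gamma_j(\xi-\tau_j)+f_{j+1}-f_j\big),\qquad j=1,\dots,k-1 .
\]
The $d-2\ge r-1$ registers other than $\xi$ and $z$ are no longer needed. Use them to subtract $MG$ from $z$, at cost $r-1+q$. By \eqref{eq:gate}, for large $M$ we obtain
\[
z=f_1+\sum_{j=1}^{k-1}\chi_{\{\xi>\tau_j\}}(f_{j+1}-f_j)\qquad\text{on }\cX .
\]
Thus $z=f_j$ at the data points of the $j$-th slab, and $z$ detects $\cR$. The cost is $k+r+q-2$, so Lemma~\ref{lem:sim} gives $L(\cR,\cB)\le k+r+q$. For $r=1$ this equals $2k$.
\end{proof}

\section{Classification with shared registers}\label{sec:shared}

A layer reads the registers through $\bfa$ and writes to them through $\bfv$. So far the positions of the red points have been encoded in the reading weights. To use the writing weights as well, we let each register carry a second quantity at a much smaller scale.

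\begin{proof}[Proof of Theorem~\ref{thm2}]
Fix $1\le r\le d-1$ and put $q=\lceil m/(2r-1)\rceil$. Complete $\xi(\cR)$ to a set of $(2r-1)q$ \emph{marked} numbers by adding numbers outside $\xi(\cX)$. Choose unmarked knots $c_g\notin\xi(\cX)$ so that $I_r$ contains $q$ marked numbers and every other $I_g$ contains $2q$. Following the orientation of Lemma~\ref{lem:zigzag}, call them $\tau_{r,1},\dots,\tau_{r,q}$ in $I_r$, and
\[
\tau_{g,1},\ \tau'_{g,1},\ \tau_{g,2},\ \tau'_{g,2},\ \dots,\ \tau_{g,q},\ \tau'_{g,q}\qquad\text{in }I_g,\quad g<r .
\]

\smallskip\noindent\textbf{Step 1: functions vanishing at the marked numbers.}
Apply Lemma~\ref{lem:zigzag} to the $\tau_{g,j}$. The zero $\zeta_{g,j}$ of $h_j+h_{j+1}$ in $I_g$ tends to $\tau_{g,j+1}$ when $h_{j+1}$ is multiplied by a large factor. Rescaling $h_2,\dots,h_q$ in turn, we can therefore place $\zeta_{g,j}$ strictly between $\tau'_{g,j}$ and $\tau_{g,j+1}$ for all $g<r$ and $j<q$. Put $\varphi_j=\sigma(h_j+h_{j+1})$. The function $Z=h_1+\sum_{j<q}(-1)^j\varphi_j$ vanishes exactly at the $\tau_{g,j}$.

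Let $g<r$. On $I_g$, the functions $1,\xi,\varphi_1,\dots,\varphi_{q-1}$ span the continuous piecewise affine functions with knots $\zeta_{g,1},\dots,\zeta_{g,q-1}$. Each of the $q$ pieces contains exactly one $\tau'_{g,j}$. Lemma~\ref{lem:zigzag}, applied with these knots and one point per interval, gives a function
\[
Y_g=p_g+\sum_{j=1}^{q-1}\omega_{g,j}\,\varphi_j,\qquad p_g\in\cS,\quad\omega_{g,j}\in\R,
\]
whose zeros in $I_g$ are exactly the $\tau'_{g,j}$. The function $\operatorname{dist}(\xi,I_g)$ belongs to $\cS$. Adding a large multiple of it to $p_g$, we ensure that $Y_g$ has no zeros in $\xi(\cX)\setminus I_g$. Then
\[
F=\min\{|Z|,|Y_1|,\dots,|Y_{r-1}|\}
\]
vanishes on $\xi(\cR)$ and is positive on $\xi(\cB)$.

\smallskip\noindent\textbf{Step 2: the program.}
We use the $r+1\le d$ registers $\xi$, $\bfy=(y_1,\dots,y_{r-1})$ and $z$. For $h\in\cS$, let $\hat h(\xi,\bfy)$ be the affine function that equals $h(\xi)$ when $y_g=\sigma(\xi-c_g)$ for all $g$. Let $\varepsilon>0$ be small.
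\begin{enumerate}
\item Set $y_g=\sigma(\xi-c_g)$ for each $g$. This costs $r-1$.
\item Simultaneously set $z=\hat h_1(\xi,\bfy)$ and add $\varepsilon\hat p_g(\xi,\bfy)$ to each $y_g$. This is free.
\item For $j=1,\dots,q-1$, let $f_j=\sigma\big((\hat h_j+\hat h_{j+1})(\xi,\bfy)\big)$, and add $(-1)^jf_j$ to $z$ and $\varepsilon\omega_{g,j}f_j$ to each $y_g$. The argument of $\sigma$ does not involve $z$, so $\bfa\cdot\bfv=O(\varepsilon)$ and each update is a single layer. This costs $q-1$.
\item Replace each $y_g$ by $(y_g-\sigma(\xi-c_g))/\varepsilon$. This costs $r-1$.
\item Using the register of $\xi$ as a spare one, compute $\min\{|z|,|y_1|,\dots,|y_{r-1}|\}$. This costs $2r-1$.
\end{enumerate}
By induction on $j$, throughout instruction 3 we have $y_g=\sigma(\xi-c_g)+O(\varepsilon)$ and $f_j=\varphi_j(\xi)+O(\varepsilon)$ on $\cX$. The register $\xi$ is unchanged until instruction 5, so the subtraction in instruction 4 is exact. After it,
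\[
y_g=p_g(\xi)+\sum_j\omega_{g,j}f_j=Y_g(\xi)+O(\varepsilon),\qquad z=Z(\xi)+O(\varepsilon).
\]
The output is thus $F(\xi)+O(\varepsilon)$. Subtracting half the minimum of $F$ on $\xi(\cB)$, we get a program of cost $q+4r-4$ that is negative on $\cR$ and positive on $\cB$ for small $\varepsilon$. Lemma~\ref{lem:sim} concludes the proof.
\end{proof}

The term $4r$ in Theorem~\ref{thm2} is negligible when $L\gg d$. When $L=O(d)$, almost every layer must serve several purposes. We divide the layers into $K$ blocks of size $D$, and assign a separate part of the data to each pair of blocks that can communicate through the registers.

\begin{proposition}\label{prop:blocks}
For every $K\ge1$ there is a positive integer $C=C(K)$ with the following property. Let $D,d'\ge1$ and $0\le\rho\le K$ be integers with $\rho D\le d'\le d-D-C$, and put
\[
\Pi_j=\binom K2-\binom{(K-j\rho)_+}{2},\qquad j=1,2 .
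\]
Then $L(\cR,\cB)\le KD+C\sqrt D$ in each of the following cases:
\begin{enumerate}
\item[(a)] $m\le D^2\Pi_2$;
\item[(b)] the dataset is in general position and $m\le KDd'+D^2\Pi_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (a), let $\cP$ consist of the $\Pi_2$ pairs $(I,J)$ with $1\le I<J\le K$ such that $I\le\rho$ or $J>K-\rho$. In case (b), let $\cP$ consist of the $\Pi_1$ pairs with $1\le I<J\le K$ and $J>K-\rho$, together with the $K$ pairs $(0,J)$, $1\le J\le K$.

Partition $\R$ into intervals indexed by $P\in\cP$, with endpoints outside $\xi(\cX)$. Let $\cX_P$ be the set of data points that $\xi$ maps into the interval $P$. By the bound on $m$, we can arrange that $\cX_P$ has at most $Dd'$ red points if $P=(0,J)$, and at most $D^2$ otherwise.

In case (b), fix a linear map $\pi:\R^d\to\R^{d'}$ under which any $d'+1$ or fewer points of $\cX$ have affinely independent images. A generic linear map has this property. In case (a), put $\pi=0$.

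\smallskip\noindent\textbf{Step 1: detecting the red points of each part.}
Let $P=(I,J)$ with $I\ge1$. Complete $\xi(\cR\cap\cX_P)$ to $(D+1)^2$ numbers by adding numbers outside $\xi(\cX)$, and apply Lemma~\ref{lem:zigzag}(ii) with $r=q=D+1$. We obtain a vector of knots $\bfc_P\in\R^D$, a $D\times D$ matrix $\Gamma_P$, an affine map $\beta_P:\R\to\R^D$ and an affine function $\ell_P$ such that
\begin{equation}\label{eq:loc1}
\ell_P(\xi,\bfs,\bfs'),\qquad\text{where }\ \bfs=\sigma(\xi\mathbf 1-\bfc_P),\quad\bfs'=\sigma\big(\Gamma_P\bfs+\beta_P(\xi)\big),
\end{equation}
vanishes at the red points of $\cX_P$ and at none of its blue points.

Now let $P=(0,J)$. Choose $\tau_1<\dots<\tau_D$ outside $\xi(\cX)$ so that the red points of $\cX_P$ satisfy $\xi>\tau_1$, with at most $d'$ of them in each slab $\{\tau_j<\xi<\tau_{j+1}\}$, where $\tau_{D+1}=\infty$. Put $f_0=1$. For $j\ge1$ take an affine function $f_j$ on $\R^{d'}$ such that $f_j\circ\pi$ vanishes at the red points of $\cX_P$ in the $j$-th slab and nowhere on $\cB$. Take $\gamma_j$ and $G=G_P$ from Corollary~\ref{cor:kinks} with $r=q=\lceil\sqrt D\rceil$. By \eqref{eq:gate}, for a fixed large $M$ the function
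\[
1+\sum_{j=1}^D\sigma\big(M\gamma_j(\xi-\tau_j)+(f_j-f_{j-1})(\pi\bfx)\big)-MG_P
\]
vanishes at the red points of $\cX_P$ and at none of its blue points. It has the form
\begin{equation}\label{eq:loc2}
1+\mathbf 1\cdot\sigma\big(\Gamma_P\,\pi\bfx+\beta_P(\xi)\big)-MG_P
\end{equation}
with a $D\times d'$ matrix $\Gamma_P$ and an affine map $\beta_P:\R\to\R^D$.

\smallskip\noindent\textbf{Step 2: reading and writing matrices.}
We claim that for each $\eta>0$ there are matrices $U_J\in\R^{D\times d'}$ and $V_I\in\R^{d'\times D}$, $1\le I,J\le K$, such that for all pairs in $\cP$
\begin{equation}\label{eq:wiring}
\|U_JV_I-\Gamma_{(I,J)}\|\le\eta\quad(I\ge1),\qquad\qquad\|U_J-\Gamma_{(0,J)}\|\le\eta .
\end{equation}
In case (a), for $I\le\rho$ let $V_I$ embed $\R^D$ as the $I$-th group of $D$ coordinates of $\R^{d'}$. Then choose each $U_J$ so that $U_JV_I=\Gamma_{(I,J)}$ whenever $I\le\rho$ and $I<J$. In case (b), put $U_J=\Gamma_{(0,J)}$.

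In both cases, the conditions not yet met involve only indices $J>K-\rho$ and matrices $V_I$ not yet chosen. The matrices $U_J$ with $J>K-\rho$ have $\rho D\le d'$ rows in total. After an arbitrarily small perturbation, these rows are linearly independent. The remaining equations $U_JV_I=\Gamma_{(I,J)}$ can then be solved exactly for the $V_I$. This proves the claim.

\smallskip\noindent\textbf{Step 3: the program.}
We use a memory $\bfy$ of $d'$ registers, initially equal to $\varepsilon\pi\bfx$, and $D$ work registers. A further $O(K^2)$ registers include a spare one and hold $\xi$, an accumulator $z_P$ for each $P$, and the functions $\chi_{\cX_P}$ and $\chi_{\cX_P}\xi$. By \eqref{eq:gate}, the latter are computed at total cost $O(K^2)$.

For $J=1,\dots,K$ in turn, compute
\[
\bfs_J=\sigma(U_J\bfy+\bfb_J)
\]
in the work registers, at cost $D$, and then add $V_J\bfs_J$ to $\bfy$. Here $\bfb_J$ is defined on $\cX_P$ by
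\[
\bfb_J=\begin{cases}
\xi\mathbf 1-\bfc_P&\text{if }P=(J,J')\text{ for some }J',\\
\beta_P(\xi)&\text{if }P=(I,J)\text{ for some }I\ge1,\\
\varepsilon\beta_P(\xi)&\text{if }P=(0,J),\\
-M_J\mathbf 1&\text{otherwise.}
\end{cases}
\]
This is an affine function of the stored registers. We take $M_J$ so large that $\bfs_J=0$ in the last case.

On $\cX_P$ with $P=(I,J)$ and $I\ge1$, only the blocks $I$ and $J$ are active. Therefore
\[
\bfs_I=\sigma(\varepsilon U_I\pi\bfx+\xi\mathbf 1-\bfc_P),\qquad
\bfs_J=\sigma\big(\varepsilon U_J\pi\bfx+U_JV_I\bfs_I+\beta_P(\xi)\big).
\]
On $\cX_P$ with $P=(0,J)$, only the block $J$ is active, and $\bfs_J=\varepsilon\,\sigma(U_J\pi\bfx+\beta_P(\xi))$. In these two situations we let the accumulator collect, respectively,
\[
z_P=\ell_P(\xi,\bfs_I,\bfs_J)\qquad\text{and}\qquad z_P=1+\varepsilon^{-1}\mathbf 1\cdot\bfs_J-MG_P .
\]
The terms that are linear in $\bfs_I$ or $\bfs_J$ are added for free while that vector occupies the work registers. The terms $MG_P$ are subtracted after the last block, using the work registers, at total cost $O(K\sqrt D)$. Finally we compute $z=\sum_P\chi_{\cX_P}z_P$ by \eqref{eq:gate}, at cost $O(K^2)$.

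Let first $\varepsilon\to0$ and then $\eta\to0$. By \eqref{eq:wiring}, $z$ converges on $\cX_P$ to \eqref{eq:loc1} or \eqref{eq:loc2}, so its limit detects $\cR$. The program uses $d'+D+O(K^2)$ registers and costs $KD+O(K^2+K\sqrt D)$. Lemma~\ref{lem:sim} gives the result for a suitable $C(K)$.
\end{proof}

\section{Sharpness via parameter counting}\label{sec:sharp}

A \emph{network with $n$ neurons on $\R^{d_0}$} takes an input $(s_1,\dots,s_{d_0})$ and computes
\begin{equation}\label{eq:net}
P_k=b_k+\sum_{l=1}^{d_0+k-1}\Gamma_{k,l}\,s_l\quad(1\le k\le n+1),\qquad s_{d_0+k}=\sigma(P_k)\quad(1\le k\le n).
\end{equation}
It labels the input according to whether $P_{n+1}>0$.

A control with at most $n-1$ switches gives a composition of $n$ layers $(\bfv_k,\bfa_k,b_k)$, some of which may be the identity. On $\R^{d_0}\times\{0\}\subset\R^d$, it assigns the same labels as the network with
\begin{equation}\label{eq:gram}
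\Gamma_{k,l}=\bfa_k\cdot\bfu_l,\qquad(\bfu_1,\dots,\bfu_{d_0+n})=(\bfe_1,\dots,\bfe_{d_0},\bfv_1,\dots,\bfv_n),
\end{equation}
where $\bfa_{n+1}=\bfe_i$ and $b_{n+1}=-1$. Indeed, the state after $k-1$ layers is $\sum_{l<d_0+k}s_l\bfu_l$.

A \emph{polynomial family with $p$ parameters} is a set of networks \eqref{eq:net} whose coefficients are given polynomials of a parameter in $\R^p$. We use the following form of Warren's theorem \cite{Warren}, stated in \cite[Corollary 2.1]{GJ}: \emph{if $H\ge p$, then $H$ real polynomials of degree at most $\Delta$ in $p$ variables take at most $(8e\Delta H/p)^p$ sign patterns in $\{-,0,+\}^H$.}

Replace each $\sigma$ in \eqref{eq:net} by zero or by the identity, in all possible ways. This turns $P_1,\dots,P_{n+1}$ into fewer than $2^{n+1}$ \emph{frozen expressions}, whose signs determine the label. They are affine in the input. In a polynomial family they are also polynomial in the parameters, say of degree at most $\Delta$. If $2^{n+1}N\ge p$, the family therefore induces at most
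\begin{equation}\label{eq:warren}
\big(8e\Delta\,2^{n+1}N/p\big)^p
\end{equation}
labelings of any $N$ points.

\begin{lemma}\label{lem:count}
The networks that come from $n$ layers in $\R^d$ are covered by $(2d)^n$ polynomial families with $2dn$ parameters. They induce at most $(2^{n+6}N/d)^{2dn}$ labelings of any $N\ge d$ points.
\end{lemma}

\begin{proof}
By positive homogeneity of $\sigma$, every layer can be written with one coordinate of $\bfv$ equal to $\pm1$. This leaves $2d$ discrete choices and $2d$ real parameters per layer. By induction, the frozen expressions of $P_k$ have degree at most $2k-1$ for $k\le n$, and those of $P_{n+1}$ have degree at most $2n$. By \eqref{eq:warren}, there are at most $(2d)^n(16e\,2^nN/d)^{2dn}$ labelings. It remains to use $2d\le2^d$ and $16e\sqrt2<64$.
\end{proof}

The next lemma is the form of Sontag's principle \cite{Sontag} that we need. We include a counting proof.

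\begin{lemma}\label{lem:sontag}
Consider finitely many polynomial families with $p$ parameters, consisting of networks with $n$ neurons on $\R^{d_0}$. Suppose that for every dataset with $|\cR|=|\cB|=m$ on the curve $u\mapsto(u,u^2,\dots,u^{d_0})$, one of these networks gives one label to $\cR$ and the other to $\cB$. Then $m\le p$.
\end{lemma}

\begin{proof}
Take the points of the curve with $u=1,\dots,2Q$, and group them into the $Q$ pairs $\{2j-1,2j\}$. By \eqref{eq:warren}, the networks induce $O(Q^p)$ labelings of these points as $Q\to\infty$.

Suppose that a network \emph{splits} the $j$-th pair, that is, gives its two points different labels. Then some frozen expression, restricted to the curve, is a nonzero polynomial in $u$ of degree at most $d_0$ with a root in $[2j-1,2j]$. These intervals are disjoint, so a network splits at most $H=d_02^{n+1}$ pairs. By hypothesis, any $m$ of the pairs are split by a single network. Hence $\binom Qm\le2^H\,O(Q^p)$, and letting $Q\to\infty$ gives $m\le p$.
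\end{proof}

\begin{proposition}\label{prop:upper}
Let $n=L+1$ and
\[
p(d_0)=(n+1)d_0+\binom{n+2}{2}-\binom{(n+d_0-2d)_++1}{2}.
\]
Then $\mgp(L,d)\le\min\{2dn,\ p(d)\}$ and $\mall(L,d)\le p(1)$. Only datasets with $|\cR|=|\cB|$ are needed for these bounds.
\end{proposition}

\begin{proof}
For $d_0=d$, datasets on the curve of Lemma~\ref{lem:sontag} are in general position, by the Vandermonde determinant. So Lemmas~\ref{lem:count} and~\ref{lem:sontag} give $\mgp(L,d)\le2dn$.

For the other two bounds, let $d_0\in\{1,d\}$. By Lemma~\ref{lem:sontag}, it suffices to find one polynomial family with $p(d_0)$ parameters that realizes every labeling of a finite set induced by a network \eqref{eq:gram}. The total number of coefficients in \eqref{eq:net} is $(n+1)d_0+\binom{n+2}2$. If $n+d_0\le2d$, we take all of them as parameters.

Otherwise $n>d$. Given a network \eqref{eq:gram} and a finite set, decrease $b_{n+1}$ slightly so that $P_{n+1}\neq0$ on the set and the labels are unchanged. Then perturb the last $d$ of the vectors $\bfa_1,\dots,\bfa_{n+1}$ into a basis of $\R^d$, again without changing the labels. For $k\le n+1-d$, the vector $\bfa_k$ is a linear combination of this basis. So the $k$-th row of $\Gamma$, which has $d_0+k-1$ entries, is the same combination of the initial segments of the last $d$ rows.

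As parameters we take the biases, the entries of the last $d$ rows, and, for each other row, either its entries or the $d$ coefficients of the combination, whichever are fewer. This defines a polynomial family, and the number of parameters saved is
\[
\sum_{k=1}^{n+1-d}(d_0+k-1-d)_+=\binom{n+d_0-2d+1}{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Theorem~\ref{thm2} with $r=d-1$ and Proposition~\ref{prop:upper} give \eqref{eq:explicit}.

Denote the right-hand sides of \eqref{eq:gp} and \eqref{eq:all} by $\phi_{\rm gp}$ and $\phi_{\rm all}$. They satisfy
\begin{equation}\label{eq:phi}
Ld\le\phi_{\rm gp}\le2Ld,\qquad\tfrac12L\min\{L,d\}\le\phi_{\rm all}\le2Ld .
\end{equation}
Since $p(d)=\phi_{\rm gp}+O(L+d)$ and $p(1)=\phi_{\rm all}+O(L)$, Proposition~\ref{prop:upper} gives the upper bounds in \eqref{eq:gp} and \eqref{eq:all}.

For the lower bounds, it suffices to consider sequences with $L,d\to\infty$ and $L/d\to\lambda\in[0,\infty]$. If $\lambda=\infty$, the left-hand side of \eqref{eq:explicit} is asymptotic to $2Ld$, and \eqref{eq:phi} finishes the proof.

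Let $\lambda<\infty$. Fix an integer $K>\lambda$, and take $C=C(K)$ from Proposition~\ref{prop:blocks}. Let $D$ be the largest integer with $KD+C\sqrt D\le L$, so that $KD\sim L$. Put
\[
d'=d-D-C,\qquad\rho=\min\{K,\lfloor d'/D\rfloor\}.
\]
Eventually $d'\geq1$, and Proposition~\ref{prop:blocks} yields
\[
\mall(L,d)\ge D^2\Pi_2,\qquad\mgp(L,d)\ge KDd'+D^2\Pi_1 .
\]
Either $\rho=K$ or $\rho D\ge d-2D-C$. In both cases, for $j=1,2$,
\[
D(K-j\rho)_+\le(L-jd)_++4D+2C .
\]
The numbers $D(K-j\rho)_+$ and $(L-jd)_+$ are at most $L$, and $D\le L/K$. It follows that
\begin{align*}
D^2\Pi_j&\ge\tfrac12(KD)^2-\tfrac12KD^2-\tfrac12(L-jd)_+^2-L(4D+2C)\\
&\ge\tfrac12L^2-\tfrac12(L-jd)_+^2-5L^2/K-o(L^2).
\end{align*}
Likewise $KDd'\ge Ld-L^2/K-o(Ld)$. By \eqref{eq:phi}, both $\phi_{\rm gp}$ and $\phi_{\rm all}$ are eventually at least $L^2/(2\lambda+2)$. So the lower limits of $\mgp/\phi_{\rm gp}$ and $\mall/\phi_{\rm all}$ are at least $1-12(\lambda+1)/K$. Letting $K\to\infty$ completes the proof.
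\end{proof}

\section{Classification of random data}\label{sec:random}

The hard datasets of Section~\ref{sec:sharp} consist of very close pairs of points with opposite labels. For random data a different strategy is available, in which the label is read from a linear function modulo $1$. In the setting of Theorem~\ref{thm4}, write $\bfx'$ for the first $d-1$ coordinates of $\bfx$, and put
\[
\nu=\sqrt{N/d},\qquad k=\lceil\nu\rceil,\qquad s=\kappa^2e^{12\nu}.
\]
Since the points have densities, we can cut $\R^d$ by deterministic hyperplanes $\{x^{(1)}=\tau_j\}$ into slabs $\Omega_1,\dots,\Omega_k$, each containing $N/k$ points in expectation. Almost surely no point lies on these hyperplanes.

\begin{lemma}\label{lem:kron}
With probability at least $1-e^{-d\nu}$, the following holds. For every $j$ and all $\vartheta_1,\dots,\vartheta_N\in\R$, there is $\bfa_j\in[-s,s]^{d-1}$ such that
\[
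\operatorname{dist}(\bfa_j\cdot\bfx_l'-\vartheta_l,\Z)<\tfrac14\qquad\text{whenever }\bfx_l\in\Omega_j .
\]
\end{lemma}

\begin{proof}
Let $\psi(u)=4\,(1-4\operatorname{dist}(u,\Z))_+$. Its Fourier coefficients $\hat\psi(n)=\big(\frac{\sin(\pi n/4)}{\pi n/4}\big)^2$ are nonnegative, with $\hat\psi(0)=1$ and $\sum_{n\ne0}\hat\psi(n)=\psi(0)-1=3$. Let $\bfa\in[-s,s]^{d-1}$ have independent coordinates with density $s^{-1}(1-|u|/s)_+$. Then
\[
\omega(\bfv):=\mathbb E_\bfa\, e^{2\pi\mathrm i\,\bfa\cdot\bfv}=\prod_{h=1}^{d-1}\left(\frac{\sin\pi sv^{(h)}}{\pi sv^{(h)}}\right)^2\ge0,\qquad\int_{\R^{d-1}}\omega=s^{1-d}.
\]
Expand each factor below in its absolutely convergent Fourier series and isolate the constant term. This gives
\[
\mathbb E_\bfa\prod_{l:\,\bfx_l\in\Omega_j}\psi(\bfa\cdot\bfx_l'-\vartheta_l)\ge1-E_j,\qquad
E_j=\sum_{\mathbf n\in\Z^N\setminus\{0\}}\omega\Big(\sum_ln_l\bfx'_l\Big)\prod_{l:\,n_l\ne0}\hat\psi(n_l)\,\chi_{\Omega_j}(\bfx_l).
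\]
The quantity $E_j$ does not depend on the $\vartheta_l$. If $E_j<1$, the product on the left is positive for some $\bfa$, which is the desired conclusion for $\Omega_j$.

We now average $E_j$ over the data. In the term indexed by $\mathbf n$, let $l_0$ be the first index with $n_{l_0}\ne0$. Drop the factor $\chi_{\Omega_j}(\bfx_{l_0})$ and integrate first in $\bfx_{l_0}$. The density of $\bfx'_{l_0}$ is at most $\kappa^d$ and $|n_{l_0}|\ge1$, so the factor $\omega$ contributes at most $\kappa^ds^{1-d}$. By independence,
\[
\mathbb E\,E_j\le\kappa^ds^{1-d}\sum_{l_0=1}^N3\prod_{l>l_0}\big(1+3\,\mathbb P(\bfx_l\in\Omega_j)\big)\le3N\kappa^ds^{1-d}e^{3N/k}.
\]
We have $k\le N$, $N/k\le d\nu$ and $s^{d-1}\ge s^{d/2}=\kappa^de^{6d\nu}$. Also $3N^2\le e^{2\sqrt{2N}}\le e^{2d\nu}$, because $e^u\ge(eu/4)^4$ for $u\geq0$. By Markov's inequality, the probability that some $E_j\ge1$ is at most $e^{2d\nu}e^{-6d\nu}e^{3d\nu}=e^{-d\nu}$.
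\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
(i) Work on the event of Lemma~\ref{lem:kron}, and note that $d\nu=\sqrt{Nd}$. Given a partition, put $\vartheta_l=0$ for red points and $\vartheta_l=\frac12$ for blue points. Keep $\bfx'$ in $d-1$ registers. By \eqref{eq:gate}, at cost $2(k-1)$ we can load the last register with
\[
z=\bfa_1\cdot\bfx'+\sum_{j=1}^{k-1}\chi_{\{x^{(1)}>\tau_j\}}\,(\bfa_{j+1}-\bfa_j)\cdot\bfx' .
\]
Then $\operatorname{dist}(z,\Z)<\frac14$ on $\cR$ and $\operatorname{dist}(z,\Z)>\frac14$ on $\cB$. Moreover $|z|\le2^h$ on $\cX$, where $h=\lceil\log_2(sd)\rceil$.

The other registers are now spare. Replace $z$ successively by
\[
|z|,\quad|z-2^{h-1}|,\quad|z-2^{h-2}|,\quad\dots,\quad|z-1| .
\]
These $h+1$ operations preserve $\operatorname{dist}(z,\Z)$ and leave $z\in[0,1]$. Hence $|z-\frac12|-\frac14$ is positive on $\cR$ and negative on $\cB$. The total cost is $2k+h$, and Lemma~\ref{lem:sim} gives
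\[
L(\cR,\cB)\le2k+h+1\le\Big(2+\frac{12}{\ln2}\Big)\nu+\log_2(\kappa^2d)+4\le20\nu+\log_2(\kappa^2d)+4 .
\]

(ii) The claim is trivial if $\nu<12$. Otherwise let $n=\lfloor\nu/12\rfloor$, so that $n+6+2\log_2\nu\le\frac32\nu$. By Lemma~\ref{lem:count}, controls with at most $n-1$ switches induce at most
\[
2^{2dn(n+6+2\log_2\nu)}\le2^{d\nu^2/4}=2^{N/4}
\]
labelings of $\cX$. Conditionally on the unordered set $\cX$, the class $\cR$ is uniformly distributed among $\binom N{N/2}\ge2^{N/2}$ subsets. Therefore $\mathbb P\big(L(\cR,\cB)\le n-1\big)\le2^{-N/4}$.
\end{proof}

\section*{Conclusions}

The bound $4\lceil m/d\rceil-1$ of \cite{AOZ} has the right order, but it is not optimal for any $m$ and $d\geq2$. When $L$ and $d$ are both large, the neural ODE \eqref{eq:node} handles, in the worst case, asymptotically one point of the smaller class per parameter counted in Proposition~\ref{prop:upper}. In general position a switch is worth about $d$ points when $L\ll d$. When $L\gg d$ it is worth about $2d$ points, however degenerate the data. For random data the number of points that can be classified grows quadratically with $L$.

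\section*{Future work}
\begin{enumerate}
\item \textbf{Fixed dimension.} For fixed $d$ and $L\to\infty$, \eqref{eq:explicit} places the number of points per switch between $2d-3$ and $2d$. We do not know the exact value.
\item \textbf{Random data.} The constants in Theorem~\ref{thm4} are not optimized. We have not determined whether the term $\log_2d$ is necessary.
\item \textbf{Bounded controls.} As in \cite{AOZ}, neither $T$ nor the size of $(\bfa,b)$ is constrained, and our constructions use very different scales. It would be interesting to know how Theorem~\ref{thm3} changes under such constraints.
\end{enumerate}

\end{document}
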